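# Design Sensitivity for Matched Observational Studies with Continuous Exposures: Sets of Size $n$ See $n-1$ Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A dose-response relationship is often offered as evidence of causation. In a matched study, the strength of such evidence is measured by the design sensitivity, the magnitude of hidden bias that a test can rule out in large samples. For continuous exposures it has been computed for particular tests, and the choice of test has remained open. We characterize the largest design sensitivity attainable by any test under Rosenbaum's dose model. First, for arbitrary outcomes and doses, we show that the least bias reproducing an association in a matched set of size $n$ is given, up to factors polynomial in $n$, by divided differences of the log odds ratio of orders $1,\dots,n-1$. Second, for binary outcomes and designs with full dose support, the optimal design sensitivity is finite if and only if the dose-response curve has $n-1$ bounded derivatives. An arbitrarily small threshold effect therefore has infinite design sensitivity in matched triples, although it is sensitive to small biases in pairs and under every isotonic test. Third, we solve the case of triples exactly and deduce that, beyond pairs, isotonic tests are strictly suboptimal for every nonlinear Lipschitz curve. Fourth, we find the exact polynomial rate at which the bias that can be ruled out grows with the sample size when the curve has a threshold.

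## 1 Introduction

### 1.1 Motivating example

Zhang, Small and Heng (2024), hereafter ZSH, studied childhood lead exposure and juvenile delinquency with a test built around a reference blood lead level. Suppose that such an exposure is harmless up to a level $c$, and that above $c$ the log odds of the outcome rise with a small slope $\beta>0$. How large a hidden bias $\gamma$ could a very large matched study rule out?

With pairs, the answer is $\gamma=\beta$. It is also $\beta$ for the best of the conditionally isotonic tests of ZSH, whatever the size of the matched sets.

Now consider a set with one case, two controls and doses $c-\epsilon$, $c$, $c+\epsilon$. Let $p_l$ be the probability that the case has the $l$th dose. We will see that bias of magnitude $\gamma$, with no causal effect, forces
$$
\frac{p_1+p_3}{p_2}\le 2\cosh(\gamma\epsilon)=2+\gamma^2\epsilon^2+\cdots .
$$
The threshold effect makes this ratio $1+e^{\beta\epsilon}=2+\beta\epsilon+\cdots$. For every $\beta>0$ and every $\gamma$, the inequality fails once $\epsilon$ is small. The shape of the curve thus carries evidence that is absent from its slope. This paper determines how much such evidence matched sets of each size contain.

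### 1.2 Previous literature and our contributions

Cornfield et al. (1959) bounded the confounding needed to explain an association, and Hill (1965) counted a biological gradient among the signs of causation. Rosenbaum (1989) introduced the sensitivity model for doses used here. Rosenbaum (2003) asked whether a dose-response relationship reduces sensitivity to hidden bias, and Rosenbaum (2004) introduced design sensitivity to study such questions.

For binary exposures, Rosenbaum (2013) showed that additional controls can raise the design sensitivity of given tests. Rosenbaum (2012) and Howard and Pimentel (2021) constructed adaptive tests for pairs. The latter obtain infinite design sensitivity from the tails of an unbounded outcome, a mechanism unavailable with binary outcomes.

The closest works concern continuous exposures. ZSH found the exact worst-case $p$-value of isotonic statistics for binary outcomes. They gave a design sensitivity formula for a fixed statistic and posed the choice of statistic as an open problem. Heng, Chiu and Kang (2024) derived design sensitivities for pairs with general outcomes and combined two tests adaptively. Zhang and Heng (2024) gave a conservative analysis for general matched sets and outcomes. The idea that a kink can separate an effect from smooth confounding underlies the regression kink design (Card et al., 2015), where the kink lies in a known policy rule.

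We characterize the optimum over all tests and its dependence on the size of the matched sets; see Table 1. The central result, Theorem 1, gives Cornfield-type conditions of every order and shows that they are also sufficient, up to constants. Necessity follows from an analytic extension of the assignment probabilities. For sufficiency we construct a confounder by Nevanlinna–Pick interpolation. A by-product is that Rosenbaum's model, despite its parametric form, covers every confounding mechanism that is smooth in the dose.

**Table 1.** Logarithm of the best design sensitivity for a binary outcome with a nondecreasing log odds curve $g$ and full dose support.

| | Isotonic tests | All tests |
|---|---|---|
| Pairs | $\Vert g'\Vert_\infty$ | $\Vert g'\Vert_\infty$ |
| One case, two controls, convex $g\in C^2$ | $\Vert g'\Vert_\infty$ | $\max(g'^2+g''{})^{1/2}$ |
| Sets of size $n$ | $\Vert g'\Vert_\infty$ | $\asymp_n\max_{1\le k<n}\Vert g^{(k)}\Vert_\infty^{1/k}$ |

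## 2 Review and Preliminary Results

### 2.1 Notation and the Rosenbaum dose model

There are $I$ exactly matched sets, each with $n\ge2$ units. A set has distinct ordered doses $z=(z_1<\dots<z_n)$ and real outcomes $R=(R_1,\dots,R_n)$. Unit $j$ receives dose $z_{\pi(j)}$, where $\pi\in S_n$. A subscript $i$ indexes the sets when needed.

In the model of Rosenbaum (1989), the density of dose $t$ is proportional to $\eta(t,x)\exp(\gamma tu)$. Here $x$ is the measured covariate, $u\in[0,1]$ is unmeasured, and $\Gamma=e^\gamma\ge1$ is the sensitivity parameter. Under Fisher's sharp null, the outcomes are fixed and the permutations are independent with laws
$$
P_{\gamma,u}(\pi)\propto\exp\Big\{\gamma\sum_j u_jz_{\pi(j)}\Big\},\qquad u\in[0,1]^n. \tag{1}
$$

**Definition 1.** A *level-$\alpha$ sensitivity analysis at $\gamma$* is a possibly randomized test whose rejection probability under (1) is at most $\alpha$ for all fixed $(z_i,R_i,u_i)_{i\le I}$.

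Every test based on a worst-case $p$-value is of this kind. We fix $\alpha\in(0,1)$ throughout.

For real functions $h=(h_1,\dots,h_n)$ of the dose, put
$$
Q_h(\pi)\propto\exp\Big\{\sum_j h_j(z_{\pi(j)})\Big\}. \tag{2}
$$
Let $K_\gamma(z)$ be the convex hull of the laws (1), and define
$$
b(h;z)=\inf\{\gamma\ge0:Q_h\in K_\gamma(z)\}.
$$
This is the least bias with which a random confounder can reproduce $Q_h$.

### 2.2 The optimal design sensitivity

Power is evaluated in the favorable situation, with an effect and no hidden bias. The matched sets are independent and identically distributed, and $(z,R)$ has a law $\nu$. Given $(z,R)$, the permutation has law (2) with
$$
h_j=h_j^R:=G(\cdot,R_j),
$$
for a measurable function $G$.

This holds if, given a set effect $A_i$, the doses are exchangeable and the outcomes are conditionally independent, with density in $y$ proportional to $c(y,A_i)e^{G(t,y)}$ at dose $t$. For binary outcomes we write $G(t,y)=yg(t)$. This is the model $\operatorname{logit}\operatorname{pr}(R_{ij}=1\mid t,A_i)=A_i+g(t)$ used in the simulations of ZSH. Cohort and case-control sampling are both included.

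**Definition 2.** Let $\gamma^*$ be the supremum of the values $\gamma$ at which some sequence of level-$\alpha$ sensitivity analyses has power tending to one, with $\sup\emptyset=0$. We call $e^{\gamma^*}$ the *optimal design sensitivity*.

All our tests have the following form. Take a list of scores $v_a(z,R,\pi)\in[-1,1]$, $a=1,2,\dots$. Let $N_a$ count the sets in which $v_a(z_i,R_i,\cdot)$ is not identically zero. Reject if, for some $a\le I$,
$$
\sum_{i=1}^I\Big\{v_a(z_i,R_i,\pi_i)-\max_uE_{\gamma,u}v_a(z_i,R_i,\cdot)\Big\}>\Big\{2N_a\log\frac{a(a+1)}\alpha\Big\}^{1/2}. \tag{3}
$$
By Hoeffding's (1963) inequality and a union bound, (3) has level $\alpha$ at every sample size.

The next result is an instance of the classical principle that testability depends on convex hulls (Kraft, 1955). Proofs not given in the text are in Appendix A.

**Proposition 1.** *We have $\gamma^*=\operatorname{ess\,sup}_\nu b(h^R;z)$. If $\gamma\ge\gamma^*$, every level-$\alpha$ sensitivity analysis has power at most $\alpha$, for every $I$. There is one list of scores, not depending on $\nu$ or $G$, for which (3) has power tending to one whenever $\gamma<\gamma^*$.*

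If $\alpha$ is replaced by $\alpha/I$ in (3), the power still tends to one below $\gamma^*$ and tends to zero above it. So $e^{\gamma^*}$ is attained as a design sensitivity in the usual sense. Our task is to evaluate $b$.

**Condition 1.** Outcomes are binary, doses lie in $[0,1]$, and $g$ is continuous. For some $m\in\{1,\dots,n-1\}$, we have $\nu(z\in O,\sum_jR_j=m)>0$ for every nonempty open set $O$ of ordered dose vectors in $[0,1]^n$.

Following ZSH, call a test *isotonic* if, given the $(z_i,R_i)$, its rejection probability is a coordinatewise nondecreasing function of the sorted doses of the cases in each set. Write $\operatorname{Lip}(g)$ for the Lipschitz constant of $g$.

**Proposition 2.** *Assume Condition 1. If Definition 2 is restricted to isotonic tests, the supremum is*
$$
L_+(g)=\sup_{t<t'}\frac{\{g(t')-g(t)\}_+}{t'-t}
$$
*for every $n$. For $n=2$, the unrestricted supremum is $\gamma^*=\operatorname{Lip}(g)$.*

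## 3 The Hidden Bias Needed to Explain a Dose-Response Relationship

### 3.1 Higher-order Cornfield conditions via divided differences

For $A\subseteq\{1,\dots,n\}$, the divided difference of $f$ of order $|A|-1$ is
$$
f[z_A]=\sum_{l\in A}\frac{f(z_l)}{\prod_{l'\in A\setminus\{l\}}(z_l-z_{l'})}.
$$
Define
$$
\Delta(f;z)=\max_{|A|\ge2}|f[z_A]|^{1/(|A|-1)},\qquad \Delta(h;z)=\max_{j,j'}\Delta(h_j-h_{j'};z).
$$
Throughout, $C_0=2\times10^4$. We have not tried to optimize this constant.

**Theorem 1.** *Let $z_1<\dots<z_n$ be any real doses. Let $h_1,\dots,h_n$ be any real functions on them, of which $d$ are distinct.*

*(i) We have*
$$
\frac{\Delta(h;z)}{C_0n}\ \le\ b(h;z)\ \le\ 9(d-1)n^{3/2}\Delta(h;z).
$$

*(ii) If $\gamma\ge b(h;z)$, $|A|=k+1\ge2$ and $(k+1)\gamma\operatorname{diam}(z_A)\le2/C_0$, then $|(h_j-h_{j'})[z_A]|\le(C_0\gamma)^k$ for all $j,j'$.*

The first-order condition is the familiar bound on an odds ratio. Each further unit in the set adds a condition of one higher order. By the upper bound, there are no other obstructions, up to the stated factors. These factors do not depend on the spacing of the doses or on the size of the effect.

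With Proposition 1, the theorem gives
$$
\gamma^*\asymp_n\operatorname{ess\,sup}_\nu\Delta(h^R;z)
$$
for every design $\nu$, whether the outcome is binary, ordinal or continuous.

### 3.2 Matched set size and the smoothness of the curve

For a continuous $g$ on $[0,1]$, let
$$
D_n(g)=\max_{1\le k\le n-1}\big(\|g^{(k)}\|_\infty/k!\big)^{1/k}.
$$
The derivatives are distributional, and $D_n(g)=\infty$ if one of them is not a bounded function. Thus $D_n(g)<\infty$ means that $g^{(n-2)}$ exists and is Lipschitz.

**Theorem 2.** *Under Condition 1,*
$$
C_0^{-1}D_n(g)\le\gamma^*\le9n^{3/2}D_n(g).
$$
*In particular, the optimal design sensitivity is finite if and only if $g$ has $n-1$ bounded derivatives.*

Take $g(t)=\beta(t-c)_+^s$ with $0<c<1$, $\beta\ne0$ and a positive integer $s$. The optimal design sensitivity is finite for $n\le s+1$ and infinite for $n\ge s+2$, however small $|\beta|$ is. So at every set size, one more control can turn a finite design sensitivity into an infinite one. Because the lower constant is absolute, $\gamma^*$ can stay bounded as $n\to\infty$ only if $g$ is real analytic.

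One might suspect that this is an artifact of the form $\exp(\gamma tu)$. Applying Theorem 1 to the confounding mechanism shows that only smoothness matters.

**Corollary 1.** *Suppose that the sharp null holds and the dose density on $[0,1]$ is proportional to $\eta(t,x)\exp\{\psi(t,x,U)\}$, where the unmeasured confounder $U$ takes values in any space. Suppose that $D_n\{\psi(\cdot,x,U)-\psi(\cdot,x,U')\}\le B$ for all $x,U,U'$. Then every level-$\alpha$ sensitivity analysis at $\gamma\ge9n^{5/2}B$ rejects with probability at most $\alpha$.*

*Proof.* Given the confounders, outcomes and ordered doses, $\pi_i$ has law (2) with $h_j=\psi(\cdot,x_i,U_{ij})$. This law lies in $K_\gamma(z_i)$ by Theorem 1. A product of mixtures is a mixture of products, so Definition 1 applies. $\square$

Here $U$ may be multivariate, act nonmonotonically and interact with $x$. When $D_n(g)=\infty$, a large enough study rejects all such explanations with any given bound $B$.

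**Remark 1.** Matching algorithms often penalize similar doses within a set. If the doses in every set are at least $\rho$ apart, the recursion for divided differences gives $\Delta(g;z)\le\max\{\operatorname{Lip}(g),2/\rho\}$. Enforced separation therefore makes $\gamma^*$ finite for every Lipschitz curve, including the one in Section 1.1.

## 4 An Exact Solution for Matched Triples

**Theorem 3.** *Consider one case and two controls, so that $h=(g,0,0)$, and let $\gamma>0$. Put $p_l=e^{g(z_l)}$, $x=\gamma(z_2-z_1)$ and $y=\gamma(z_3-z_2)$. Then $Q_h\in K_\gamma(z)$ if and only if the following four inequalities hold:*
$$
p_2\sinh(x+y)\ge p_1\sinh y+p_3\sinh x, \tag{4}
$$
$$
p_2\sinh\tfrac{x+y}2\le p_1e^{3x/2}\sinh\tfrac y2+p_3e^{-3y/2}\sinh\tfrac x2, \tag{5}
$$
$$
p_2\sinh\tfrac{x+y}2\le p_1e^{-3x/2}\sinh\tfrac y2+p_3e^{3y/2}\sinh\tfrac x2, \tag{6}
$$
$$
\frac{p_2}{\cosh\frac{x+y}2}\le\Big(\frac{p_1}{\cosh\frac y2}\Big)^{y/(x+y)}\Big(\frac{p_3}{\cosh\frac x2}\Big)^{x/(x+y)}. \tag{7}
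$$
*For two cases and one control, replace $g$ by $-g$.*

Inequality (4) gives a test that needs no optimization. Assign a triple the score $\sinh y/\sinh(x+y)$, $-1$ or $\sinh x/\sinh(x+y)$ according as its case has the lowest, middle or highest dose. The worst-case mean in (3) is then exactly zero.

**Corollary 2.** *Assume Condition 1.*

*(i) If every set has one case and two controls, and $g\in C^2[0,1]$ is convex, then $\gamma^*=\max_t\{g'(t)^2+g''(t)\}^{1/2}$.*

*(ii) If $n\ge3$ and $g$ is Lipschitz but not affine, then $\gamma^*>\operatorname{Lip}(g)$. Hence every isotonic test is strictly suboptimal.*

Table 2 evaluates these results for the four curves in the main simulation of ZSH and for a threshold curve.

**Table 2.** Design sensitivities on the $\Gamma$ scale. The second column is the largest value in Table 2 of ZSH for uniform doses, in a design consisting mostly of pairs. The last column is for one case and two controls.

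| $g(t)$ | Best test in ZSH | Best isotonic test | Best test in triples |
|---|---|---|---|
| $1.5t^{1/4}$ | 3.16 | $\infty$ | $\infty$ |
| $1.5t^{1/2}$ | 4.51 | $\infty$ | $\infty$ |
| $1.5t^2$ | 4.59 | $e^3\approx20.1$ | $e^{\sqrt{12}}\approx31.9$ |
| $1.5t^4$ | 3.24 | $e^6\approx403$ | $e^{\sqrt{54}}\approx1554$ |
| $1.5(t-\frac12)_+$ | not studied | $e^{1.5}\approx4.48$ | $\infty$ |

## 5 The Growth Rate of Sensitivity at a Threshold

When $\gamma^*=\infty$, the next question is how fast $\gamma$ may grow with $I$. This is the growth rate of the best possible sensitivity value, in the terminology of Zhao (2019).

**Condition 2.** Outcomes are binary, doses lie in $[0,1]$, and
$$
g(t)=g_0(t)+\beta(t-c)_+^s,\qquad g_0\in C^{n-1}[0,1],\quad\beta\ne0,\quad0<s<n-1.
$$
Either $0<c<1$, or $c=0$ and $s$ is not an integer. The ordered dose vector has a bounded density. The measure $\nu(z\in\cdot\,,\sum_jR_j=1)$ has a density bounded away from zero on the ordered dose vectors.

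Define, with $k$ ranging over integers,
$$
\kappa=\max_{s+1<k\le n}\frac{k-1-s}{(k-1)(k+2s)}. \tag{8}
$$

**Theorem 4.** *Assume Condition 2, and consider level-$\alpha$ sensitivity analyses at $\gamma=\gamma_I$.*

*(i) If $\gamma_I/I^\kappa\to\infty$, the power of every sequence of analyses has limit superior at most $\alpha$.*

*(ii) If $\gamma_I/I^\kappa\to0$, some sequence of analyses has power tending to one.*

*(iii) There is one list of scores, not depending on $g_0,\beta,c,s$, for which (3) has power tending to one whenever $\gamma_I=o\{(I/\log I)^\kappa\}$.*

For a linear threshold effect, $s=1$, the rate is $I^{1/10}$ with triples and $I^{1/9}$ for every $n\ge4$. Thus the second control makes the design sensitivity infinite, the third improves the exponent, and further controls leave the exponent unchanged. For $g(t)=\beta\sqrt t$, the rate is $I^{1/6}$ with pairs and $I^{3/16}$ for every $n\ge3$.

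The maximum in (8) reflects a trade-off. Contrasts of higher order cancel more bias, but sets with many doses near the threshold are rare.

## 6 Discussion

The hidden bias that a matched dose study can rule out is governed by the roughness of the dose-response curve, up to an order set by the size of the matched sets. Pairs and isotonic tests use only the first derivative.

The results have three limits. First, the rates in Theorem 4 are slow, so the values in Table 2 do not predict power in moderate samples. Second, the analysis assumes exact matching and concerns the sharp null. Third, some smoothness of the confounding is essential. A model that only bounds odds ratios between pairs of doses, such as that of Dalal and Tchetgen Tchetgen (2025), allows the confounder to have its own kink at $c$. This matters when $c$ is a regulatory limit to which people respond.

We leave open the best dependence on $n$ in Theorem 1, and whether the logarithm in Theorem 4(iii) is necessary.

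## Appendix A: Technical Proofs

We use two standard properties of a divided difference of order $k\ge1$. It is the difference of two divided differences of order $k-1$, divided by the diameter of the nodes. It is also an average of $f^{(k)}/k!$ over the convex hull of the nodes.

We also use three elementary facts about the model.

**(F1)** The sets $K_\gamma(z)$ are compact, increase with $\gamma$, and are invariant under relabeling the units. The relation $Q\in K_\gamma(z)$ is closed in $(Q,\gamma,z)$, by Carathéodory's theorem and compactness of the cube. In particular, a finite infimum defining $b$ is attained.

**(F2)** Condition on the assignment of some doses to some units. Then $Q_h$ becomes the law (2) for the remaining units and remaining doses $z_A$, and a member of $K_\gamma(z)$ becomes a member of $K_\gamma(z_A)$.

**(F3)** If $Q_h\in K_\gamma(z)$, then $|(h_j-h_{j'})[z_l,z_{l'}]|\le\gamma$. Indeed, exchanging doses $z_l$ and $z_{l'}$ changes (1) by a factor of at most $e^{\gamma|z_l-z_{l'}|}$, and this inequality is preserved by mixing.

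### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\bar b=\operatorname{ess\,sup}b(h^R;z)$. If $\gamma\ge\bar b$, the conditional law of $(\pi_i)$ given the doses and outcomes is almost surely a mixture of null laws. The power is therefore at most $\alpha$.

For the converse, list all scores $1_O(z,R)c(\pi)$, where $O$ is a finite union of rational boxes and $c\in[-1,1]^{S_n}$ is rational. Put
$$
e_c(z,R)=E_{Q_{h^R}}c-\max_uE_{\gamma,u}c.
$$
By separation, $b(h^R;z)>\gamma$ if and only if some $e_c(z,R)$ is positive. This also shows that $b$ is measurable.

If $\gamma<\bar b$, then $\nu(e_c>0)>0$ for some $c$. Approximating this event in measure gives an $O$ with $\int_Oe_c\,d\nu>0$. For that score, the left side of (3) grows linearly in $I$ almost surely, while the right side is $O(I^{1/2})$. $\square$

*Proof of Proposition 2.* Let $\gamma\ge L_+(g)$, and let $s$ concatenate the sorted case doses of all the sets. As in ZSH, these vectors form a distributive lattice under coordinatewise maximum and minimum. The null law with $u=R$ is $P(s)\propto\exp(\gamma\sum s_k)$. The alternative is $Q(s)\propto\exp\{\sum g(s_k)\}$.

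Since $g(s'_k)-g(s_k\wedge s'_k)\le\gamma(s'_k-s_k)_+$, we have
$$
P(s\vee s')Q(s\wedge s')\ge P(s)Q(s').
$$
By Holley's (1974) inequality, every nondecreasing function has at least as large a mean under $P$ as under $Q$. So an isotonic test has power at most $\alpha$.

If $\gamma<L_+(g)$, choose $t<t'$ with $g(t')-g(t)>\gamma(t'-t)$. Consider the limiting dose vector with $n-m$ entries $t$ and $m$ entries $t'$. The number of cases receiving $t'$ is noncentral hypergeometric. Its log odds parameter, and hence its mean, is strictly larger under the alternative than under $P_{\gamma,R}$.

By continuity, $n^{-1}\sum_jR_jz_{\pi(j)}$ has a strictly larger mean under the alternative for all $z$ in a nonempty open set $O$. Corollary 1 of ZSH states that $u=R$ maximizes every upper tail probability of such a statistic, so it also maximizes the mean. Use this statistic, multiplied by $1(z\in O,\sum_jR_j=m)$, as the only score in (3). The resulting test is isotonic and its power tends to one.

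For a discordant pair, $b=|g[z_1,z_2]|$. This proves the last claim. $\square$

### A.2 Proof of the necessary conditions in Theorem 1

Let $\epsilon_0=10^{-4}=2/C_0$. In this subsection, $\|\cdot\|$ is the maximum norm on $\mathbb C^n$, and
$$
(Lx)_j=-x_j+\frac1{n-1}\sum_{j'\ne j}x_{j'}.
$$
The first lemma expresses the assignment probabilities of all the doses through a single map.

**Lemma 1.** *Let $Q(\pi)\propto\prod_j(1-a_{j\pi(j)})$, where the $a_{jl}$ are real and $|a_{jl}|\le\epsilon:=e^{\epsilon_0/n}-1$. There is a polynomial map $\mathcal E:\mathbb C^n\to\mathbb C^n$ such that*
$$
\|\mathcal E(x)\|\le3\|x\|^2+3\epsilon_0\quad\text{for }\|x\|\le1/40,
$$
*and, for all $j$ and $l$,*
$$
nQ\{\pi(j)=l\}-1=(La_{\cdot l})_j+\mathcal E_j(a_{\cdot l}).
$$

*Proof.* For a set $C$ of units, let $p_C$ be the sum of $\prod_{j\in C}a_{j\tau(j)}$ over injections $\tau:C\to\{1,\dots,n\}$. Let $p_C^{(l)}$ be the same sum over injections avoiding $l$. Iterating the identity $p_C=p_C^{(l)}+\sum_{j\in C}a_{jl}p^{(l)}_{C\setminus\{j\}}$ gives
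$$
p_C^{(l)}=\sum_{B\subseteq C}(-1)^{|B|}|B|!\,p_{C\setminus B}\prod_{j\in B}a_{jl}.
$$
Let $W$ be the average of $\prod_j(1-a_{j\pi(j)})$ over $S_n$, and write $(n)_k$ for the falling factorial. Expanding the product over the units other than $j$ gives
$$
nQ\{\pi(j)=l\}=\frac{1-a_{jl}}W\sum_{C\not\ni j}\frac{(-1)^{|C|}p_C^{(l)}}{(n-1)_{|C|}}=\frac{(1-a_{jl})H_j(a_{\cdot l})}W,
$$
where
$$
H_j(x)=\sum_{C\not\ni j}\ \sum_{B\subseteq C}\frac{(-1)^{|C\setminus B|}|B|!\,p_{C\setminus B}}{(n-1)_{|C|}}\prod_{j'\in B}x_{j'}.
$$
The polynomial $H_j$ does not depend on $l$.

Put $t=\|x\|\le1/40$ and $\eta=(1+\epsilon)^n-1=e^{\epsilon_0}-1$. Since $|p_C|\le(n)_{|C|}\epsilon^{|C|}$, the terms with $|B|=k$ and $|C\setminus B|=k'$ have total modulus at most $t^k\binom n{k'}\epsilon^{k'}$.

Let $H^0_j$ collect the terms with $k'=0$. Its terms of degree at most one are $1+(n-1)^{-1}\sum_{j'\ne j}x_{j'}$. Hence
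$$
|(1-x_j)H_j^0-1-(Lx)_j|\le\frac{2t^2}{1-t}\le3t^2.
$$
Also $|H_j^0|\le1/(1-t)$, $|H_j-H_j^0|\le\eta/(1-t)$ and $|W-1|\le\eta$. Therefore
$$
|(1-x_j)(H_j/W-H_j^0)|\le\frac{2\eta(1+t)}{(1-t)(1-\eta)}\le3\epsilon_0.
$$
Take $\mathcal E_j(x)=(1-x_j)H_j(x)/W-1-(Lx)_j$. $\square$

**Lemma 2.** *Let $\gamma>0$, $n\gamma(z_n-z_1)\le\epsilon_0$ and $Q\in K_\gamma(z)$.*

*(i) For each $j$, the divided difference of order $n-1$ of $z_l\mapsto Q\{\pi(j)=l\}$ has modulus at most $(C_0\gamma)^{n-1}$.*

*(ii) If $Q=Q_h$, the same bound holds for each $h_j-h_{j'}$.*

*Proof.* Let $\mathbb D$ be the disc with center $z_1$ and radius $\epsilon_0/\gamma$. The doses lie within half this radius of the center. By Cauchy's estimate, it suffices to show that each function in question agrees at the doses, up to an additive constant, with a holomorphic function bounded by one on $\mathbb D$.

(i) For $Q=P_{\gamma,u}$, put $x_j^u(\zeta)=1-e^{\gamma u_j(\zeta-z_1)}$ and apply Lemma 1 with $a_{jl}=x_j^u(z_l)$. On $\mathbb D$ we have $\|x^u\|\le e^{\epsilon_0}-1$. So the holomorphic map $\Psi=Lx^u+\mathcal E(x^u)$ satisfies
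$$
\Psi_j(z_l)=nQ\{\pi(j)=l\}-1,\qquad\|\Psi\|\le6\epsilon_0\ \text{ on }\mathbb D. \tag{9}
$$
Taking convex combinations gives such a $\Psi$ for every $Q\in K_\gamma(z)$.

(ii) Now define
$$
1-a_{jl}=\frac{e^{h_j(z_l)-h_j(z_1)}}{n^{-1}\sum_{j'}e^{h_{j'}(z_l)-h_{j'}(z_1)}}.
$$
Then $Q_h(\pi)\propto\prod_j(1-a_{j\pi(j)})$, and $|a_{jl}|\le e^{\epsilon_0/n}-1$ by (F3). Let $\mathcal E$ be the map that Lemma 1 gives for this matrix.

Each column of $a$ sums to zero, so $La_{\cdot l}=-\frac n{n-1}a_{\cdot l}$. Let $\Pi$ subtract the mean of the coordinates, so that $\|\Pi\|\le2$. By (9), $a_{\cdot l}$ is a fixed point of $T_{z_l}$, where
$$
T_\zeta(x)=\frac{n-1}n\,\Pi\{\mathcal E(x)-\Psi(\zeta)\}.
$$
For $\zeta\in\mathbb D$ and $\|x\|\le1/40$,
$$
\|T_\zeta(x)\|\le2(3/1600+9\epsilon_0)<1/160.
$$
By Cauchy's estimate, $T_\zeta$ is a contraction with constant $1/2$ of the closed ball of radius $1/80$. Its unique fixed point $x(\zeta)$ in that ball is a uniform limit of holomorphic iterates, and so is holomorphic. Uniqueness gives $x(z_l)=a_{\cdot l}$.

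Thus $\log\{1-x_j(\zeta)\}-\log\{1-x_{j'}(\zeta)\}$ is bounded by one on $\mathbb D$ and agrees with $h_j-h_{j'}$ at the doses, up to a constant. $\square$

*Proof of Theorem 1(ii) and the lower bound in (i).* Let $Q_h\in K_\gamma(z)$. If $\gamma=0$, all the divided differences vanish by (F3), so assume $\gamma>0$.

For (ii), use (F2) to restrict to the doses in $A$ and to $k+1$ units that include $j$ and $j'$. Then apply Lemma 2(ii).

For the lower bound, we show by induction that every divided difference of $h_j-h_{j'}$ of order $k$ has modulus at most $(C_0n\gamma)^k$. The case $k=1$ is (F3). If $(k+1)\gamma\operatorname{diam}(z_A)\le\epsilon_0$, part (ii) applies. Otherwise the recursion gives the bound
$$
\frac{2(C_0n\gamma)^{k-1}}{\operatorname{diam}(z_A)}\le(C_0n\gamma)^{k-1}\frac{2n\gamma}{\epsilon_0}=(C_0n\gamma)^k.\qquad\square
$$

### A.3 Proof of the upper bound in Theorem 1

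We use Pick's theorem (Garnett, 1981, Chapter I) in its half-plane form. Let $w_1,\dots,w_n$ be distinct positive numbers, let $r_1,\dots,r_n$ be real, and let $M>0$. There is a holomorphic function on $\operatorname{Re}w>0$, bounded by $M$ and equal to $r_l$ at $w_l$, if and only if the matrix
$$
\big[(M^2-r_lr_{l'})/(w_l+w_{l'})\big]_{l,l'}
$$
is positive semidefinite.

**Lemma 3.** *Suppose that $\Delta(f;z)\le\Delta$ with $\Delta>0$, and let $\delta=1/(4\Delta\sqrt{2n})$. There is a holomorphic $F$ on the strip $|\operatorname{Im}\zeta|<\delta$ with $|\operatorname{Im}F|<\pi/2$ and $F(z_l)=f(z_l)$ for all $l$.*

*Proof.* **Step 1: subtract a smooth approximation.** Extend $f$ to a bounded $\Delta$-Lipschitz function on $\mathbb R$. Let $f_0$ be its convolution with a centered normal density of standard deviation $\sigma=1/(2\Delta)$. Then $f_0$ is entire and real on $\mathbb R$, and
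$$
\sup_{\mathbb R}|f-f_0|\le\Delta\sigma\sqrt{2/\pi}\le0.4,\qquad|f_0'(x+\mathrm iy)|\le\Delta e^{y^2/(2\sigma^2)}.
$$
Since $\delta\Delta\le1/8$, we have $|\operatorname{Im}f_0|\le e^{1/32}/8\le0.13$ on the strip.

On $\mathbb R$ we also have $|f_0^{(k)}|/k!\le\Delta(2\Delta)^{k-1}$. This is immediate for $k=1$. For $k\ge2$ it follows from Cauchy's estimate for $f_0'$ on a circle of radius $\sigma$. Hence $r=f-f_0$ satisfies
$$
|r(z_l)|\le0.4,\qquad|r[z_A]|\le(2\Delta)^{|A|-1}\quad(|A|\ge2). \tag{10}
$$
It now suffices to interpolate $r$ by a holomorphic function bounded by $1.4$ on the strip, because $1.4+0.13<\pi/2$.

**Step 2: write Pick's condition as an operator bound.** Put $\lambda=\pi/(2\delta)$. The map $w=e^{\lambda\zeta}$ takes the strip onto the right half-plane. Write $w_l=e^{\lambda z_l}$.

Let $\omega(t)=\operatorname{sech}(2\delta t)$, and let $\mathcal H\subset L^2(\omega\,dt)$ be the span of the functions $e_l(t)=e^{\mathrm itz_l}$. The Fourier transform of $\omega$ gives
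$$
\langle e_l,e_{l'}\rangle=\lambda\operatorname{sech}\{\lambda(z_l-z_{l'})/2\}=\frac{2\lambda\sqrt{w_lw_{l'}}}{w_l+w_{l'}}.
$$
The operator $X=-\mathrm i\,d/dt$ on $\mathcal H$ satisfies $Xe_l=z_le_l$, so $r(X)e_l=r(z_l)e_l$. Pick's condition is therefore equivalent to $\|r(X)\|\le M$ in the operator norm.

**Step 3: bound the operator.** Integration by parts gives
$$
|\operatorname{Im}\langle X\phi,\phi\rangle|=\frac12\Big|\int|\phi|^2\omega'\Big|\le\delta\|\phi\|^2.
$$
So $(X-X^*)/(2\mathrm i)$ has norm at most $\delta$. In the Gram–Schmidt basis of $e_1,\dots,e_n$, we have $X=\Lambda+N$, where $\Lambda=\operatorname{diag}(z_l)$ and $N$ is strictly upper triangular. In the Frobenius norm,
$$
\|N\|_F^2=2\|(X-X^*)/(2\mathrm i)\|_F^2\le2n\delta^2=(4\Delta)^{-2}.
$$
For $l<l'$, the formula for a function of a triangular matrix (Higham, 2008, Chapter 4) is
$$
r(X)_{ll'}=\sum_{k\ge1}\ \sum_{l=l_0<\dots<l_k=l'}N_{l_0l_1}\cdots N_{l_{k-1}l_k}\,r[z_{l_0},\dots,z_{l_k}].
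$$
It follows for monomials by expanding powers of $\Lambda+N$, and in general by polynomial interpolation.

Let $|N|$ be the matrix of moduli of the entries of $N$. By (10), $r(X)-r(\Lambda)$ is dominated entrywise by $\sum_{k\ge1}(2\Delta|N|)^k$. Thus
$$
\|r(X)\|\le0.4+\sum_{k\ge1}(2\Delta\|N\|_F)^k\le1.4.\qquad\square
$$

The next lemma uses the transformation of Richards (1947).

**Lemma 4.** *Let $\Phi$ be holomorphic with positive real part on the right half-plane, and real at distinct positive points $w_1,\dots,w_n$. There are nonzero polynomials $U,V$ with nonnegative coefficients and degree at most $n-1$ such that $U(w_l)/V(w_l)=\Phi(w_l)$ for all $l$.*

*Proof.* We use induction, the case $n=1$ being trivial. By rescaling, assume that $w_n=1$ and $\Phi(1)=1$. By Schwarz's lemma,
$$
S(w)=\frac{\Phi(w)-1}{\Phi(w)+1}\cdot\frac{w+1}{w-1}
$$
is holomorphic with $|S|\le1$. It is real at $w_1,\dots,w_{n-1}$.

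If $|S|=1$ somewhere, then $S\equiv\pm1$ and $\Phi(w)=w^{\pm1}$, so we are done. Otherwise $\Phi_1=(1-S)/(1+S)$ satisfies the hypothesis at the first $n-1$ points, and $\Phi=(w+\Phi_1)/(1+w\Phi_1)$. If $U_1/V_1$ interpolates $\Phi_1$ at those points, take $U=wV_1+U_1$ and $V=V_1+wU_1$. These also satisfy $U(1)=V(1)$. $\square$

*Proof of the upper bound.* Let $\Delta=\Delta(h;z)$. If $\Delta=0$, then $Q_h$ is uniform and $b=0$. Otherwise put $\lambda=2\pi\sqrt{2n}\,\Delta\le9\sqrt n\,\Delta$ and $w_l=e^{\lambda z_l}$.

There are $d-1$ distinct nonzero functions $f$ among the $h_j-h_1$. For each one, take $F$ from Lemma 3 and apply Lemma 4 to $\Phi(w)=\exp F(\lambda^{-1}\log w)$. Bringing the resulting ratios to a common denominator $V$ gives
$$
e^{h_j(z_l)-h_1(z_l)}=\frac1{V(w_l)}\sum_{k=0}^{D}c_{jk}w_l^k,\qquad c_{jk}\ge0,\quad D=(d-1)(n-1).
$$
The products $\prod_lV(w_l)$ and $\prod_le^{h_1(z_l)}$ do not depend on the permutation. Therefore
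$$
Q_h(\pi)\propto\sum_{k_1,\dots,k_n}\Big(\prod_jc_{jk_j}\Big)\exp\Big\{\lambda\sum_jk_jz_{\pi(j)}\Big\}.
$$
This is a mixture of the laws (1) with $u_j=k_j/D$ and $\gamma=D\lambda\le9(d-1)n^{3/2}\Delta$. $\square$

### A.4 Proof of Theorem 2

Each $h_j^R$ equals $0$ or $g$, so $d\le2$ and $\Delta(h^R;z)\le D_n(g)$. Theorem 1 and Proposition 1 give the upper bound.

For the lower bound, suppose that $\gamma^*<\infty$. For sets with $m$ cases, Proposition 1 and Condition 1 give $Q_{h^R}\in K_{\gamma^*}(z)$ for a dense set of $z$. By (F1) and continuity of $g$, this holds for all $z$.

Any $k+1\le n$ distinct points of $[0,1]$ can be completed to a dose vector. By Theorem 1(ii), every divided difference of $g$ of order $k$ whose nodes have sufficiently small diameter is at most $(C_0\gamma^*)^k$ in modulus.

This bound survives convolution with a smooth, compactly supported probability density. Letting the nodes coalesce bounds the $k$th derivative of each such mollification by $k!(C_0\gamma^*)^k$ on its interior domain. Passing to the distributional limit gives $\|g^{(k)}\|_\infty\le k!(C_0\gamma^*)^k$. $\square$

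### A.5 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Let unit 1 be the case. Put $a=u_1-(u_2+u_3)/2$ and $\sigma=|u_2-u_3|/2$. These range over $0\le\sigma\le1/2$ and $|a|\le1-\sigma$. Under (1), the probabilities that the case receives the three doses are proportional to
$$
q(a,\sigma)=\big(e^{-ax}\cosh(\sigma y),\ \cosh\{\sigma(x+y)\},\ e^{ay}\cosh(\sigma x)\big).
$$
Both $Q_h$ and $K_\gamma(z)$ are invariant under exchanging the controls. So $Q_h\in K_\gamma(z)$ if and only if $p$ lies in the convex cone $\mathcal C$ generated by these vectors.

**Necessity.** Each of (4)–(7) defines a convex cone, so it suffices to check the generators.

For (4), the function $e^{-ax}\sinh y+e^{ay}\sinh x$ is convex in $a$ and equals $\sinh(x+y)$ at $a=\pm1$. Also $\cosh\{\sigma(x+y)\}$ is at least $\cosh(\sigma x)$ and $\cosh(\sigma y)$. Thus (4) holds, with equality at $q(\pm1,0)$ and strict inequality when $\sigma>0$.

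For (5), put $w_l=e^{\gamma z_l}$. The inequality says that $p_l/w_l$ is convex as a function of $w_l$. For a generator,
$$
q_l/w_l\propto w_l^{a+\sigma-1}\Big(\sum_{l'}w_{l'}^{2\sigma}-w_l^{2\sigma}\Big).
$$
With the sum held fixed, both factors are positive, nonincreasing and convex on $[w_1,w_3]$. Their product is therefore convex. It is affine at $q(1,0)$ and $q(\frac12,\frac12)$, so equality holds there. By reflection, (6) holds, with equality at $q(-1,0)$ and $q(-\frac12,\frac12)$.

For (7), the ratio $q_2/(q_1^{y/(x+y)}q_3^{x/(x+y)})$ does not depend on $a$. It increases with $\sigma$, because $t\tanh(\sigma t)$ increases in $t>0$. Thus (7) holds, with equality when $\sigma=1/2$.

**Sufficiency.** Normalize vectors by $p_1+p_3=1$, and call $p_3$ the abscissa and $p_2$ the height. Then (4) is an affine lower bound on the height, and (5) is an affine upper bound.

These two bounds agree at the abscissa of $q(1,0)$. The upper one is strictly larger at the abscissa of $q(\frac12,\frac12)$, which is smaller. So a vector $p$ satisfying (4) and (5) has abscissa at most that of $q(1,0)$. Likewise, by (4) and (6), its abscissa is at least that of $q(-1,0)$.

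The segment from $q(-1,0)$ to $q(1,0)$ lies in $\mathcal C$ and gives equality in (4). It therefore contains a point weakly below $p$ with the same abscissa.

A second path in $\mathcal C$ joins the same endpoints. It runs straight to $q(-\frac12,\frac12)$, along $q(a,\frac12)$ to $q(\frac12,\frac12)$, and straight to $q(1,0)$. Every point on it gives equality in (6), (7) or (5). By continuity, it contains a point weakly above $p$ with the same abscissa. Convexity gives $p\in\mathcal C$.

Finally, subtracting $g$ from every $h_j$ leaves $Q_h$ unchanged. This gives the statement for two cases. $\square$

*Proof of Corollary 2.* Let $f=e^g$ have a Lipschitz derivative, and let $\gamma>0$. Taking $x=y\to0$ in (4) gives $f''\le\gamma^2f$ almost everywhere. Inequality (5) holds for all triples exactly when $f/w$ is convex in $w=e^{\gamma t}$, that is, when $f''-3\gamma f'+2\gamma^2f\ge0$. For (6), the middle sign is reversed. So (4)–(6) for all triples imply
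$$
-(\gamma-|g'|)(2\gamma-|g'|)\le g''\le\gamma^2-g'^2\quad\text{almost everywhere}. \tag{11}
$$

(i) As in A.4, $\gamma\ge\gamma^*$ if and only if (4)–(7) hold for all triples. By (11), this requires $g''+g'^2\le\gamma^2$.

Conversely, assume that inequality. Subtract from $f$ the combination of $e^{\pm\gamma t}$ that agrees with it at $z_1$ and $z_3$. The difference $\xi$ satisfies $\xi''\le\gamma^2\xi$, so it has no negative interior minimum. Hence $\xi(z_2)\ge0$, which is (4).

Convexity of $g$ gives $|g'|\le\gamma$, so $g''+(\gamma\mp g')(2\gamma\mp g')\ge0$. This yields (5) and (6). Convexity also gives $p_2\le p_1^{y/(x+y)}p_3^{x/(x+y)}$, which implies (7).

(ii) By (F3) and the argument of A.4, $\gamma^*\ge\operatorname{Lip}(g)>0$. Suppose that both equal $\gamma$. Then $g'$ is Lipschitz by Theorem 2.

Use (F2) to restrict to three units that include a case and a control. Theorem 3 then gives (11) for $g$ or for $-g$, so
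$$
|g''|\le2\gamma(\gamma-|g'|)\quad\text{almost everywhere}.
$$
The nonnegative Lipschitz function $\gamma-|g'|$ vanishes somewhere in $[0,1]$. By Gronwall's inequality it vanishes everywhere. Hence $g$ is affine, a contradiction. $\square$

### A.6 Proof of Theorem 4

Constants below may depend on $n$, $g$ and $\nu$, but not on $I$, $\gamma$ or $\delta$.

*Proof of (ii) and (iii).* For $2\le k\le n$, $\delta\in\{2^{-1},2^{-2},\dots\}$ and $t_0\in\delta\mathbb Z$, consider intervals
$$
J_l=[t_0+3l\delta,\ t_0+(3l+1)\delta]\subseteq[0,1],\qquad l=1,\dots,k.
$$
Call a set *active* if it has exactly one case and a dose in each $J_l$. Let $t_l$ be its smallest dose in $J_l$, and put
$$
\omega_l=\delta^{k-1}\Big/\prod_{l'\ne l}(t_l-t_{l'})\in[-1,1].
$$
Define a score equal to $\omega_l$ if the set is active and its case receives $t_l$, and equal to zero otherwise. List all these scores and their negatives in order of decreasing $\delta$. A score at scale $\delta$ has index $O(1/\delta)$.

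Under the null, condition on the assignment of the doses other than $t_1,\dots,t_k$. By (F2) and Lemma 2(i), the mean of the score has modulus at most
$$
(C_0\gamma\delta)^{k-1},\qquad\text{provided that }3k^2\gamma\delta\le\epsilon_0. \tag{12}
$$
Under the alternative, its mean in an active set is $\delta^{k-1}f[t_1,\dots,t_k]/\sum_{l=1}^nf(z_l)$, where $f=e^g$.

Take $k$ attaining (8). Uniformly within $O(\delta)$ of $c$,
$$
f(t)=e^{g_0(t)}+\beta e^{g_0(c)}(t-c)_+^s+o(\delta^s).
$$
The first term contributes $O(\delta^{k-1})=o(\delta^s)$ to the mean. For the second term, there are two cases.

- If $c>0$, choose $t_0$ so that $0\le c-\max J_{k-1}<\delta$. Only $t_k$ then exceeds $c$, and $\omega_k(t_k-c)^s\ge(3k)^{1-k}\delta^s$.
- If $c=0$, take $t_0=0$. The divided difference of $t^s$ equals $\binom s{k-1}\xi^{s-k+1}$ for some $\xi\asymp\delta$. The binomial coefficient is nonzero because $s$ is not an integer.

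In either case, for small $\delta$, one sign of the score has mean at least $c_1\delta^s$ in every active set, for a constant $c_1>0$.

The left side of (3) is nonincreasing in $\gamma$, so we may assume that $\gamma_I\to\infty$. Choose $\delta$ within a factor two of $c_2\gamma_I^{-(k-1)/(k-1-s)}$. Then $\gamma_I\delta\to0$, and for a small enough constant $c_2$ the bound (12) is at most $c_1\delta^s/2$.

Let $N$ be the number of active sets. Given the doses and outcomes, the left side of (3) has mean at least $c_1N\delta^s/2$ and variance at most $N$. The count $N$ is binomial with mean of order $I\delta^k$, and
$$
I\delta^{k+2s}\asymp I\gamma_I^{-1/\kappa}.
$$
In case (ii), $N\delta^{2s}\to\infty$ in probability. By Chebyshev's inequality, (3) with this single score has power tending to one.

In case (iii), $N\delta^{2s}/\log I\to\infty$ in probability, and the score has index $O(1/\delta)=O(I^{1/2})$ in the full list. Its critical value is $O\{(N\log I)^{1/2}\}$, so the same argument applies. $\square$

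For (i), we smooth the threshold in each matched set just enough for a confounder to reproduce it. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. Put
$$
\phi_\delta(t)=t_+^s\chi(t/\delta),\qquad A_j=(j-1-s)_+,\qquad a_j=A_j-A_{j-1}\in[0,1].
$$

**Lemma 5.** *Let $0<\delta\le1$ and $k\le n$. Let $t_1,\dots,t_k\in[-1,1]$ be distinct with $|t_1|\le\dots\le|t_k|$, and put $\rho_j=\max(|t_j|,\delta)$. Then*
$$
|\phi_\delta[t_1,\dots,t_k]|\le C\prod_{j=1}^k\rho_j^{-a_j}.
$$

*Proof.* For $0\le p<n$, we have $|\phi_\delta^{(p)}(t)|\le C\max(|t|,\delta)^{s-p}$. If $k-1\le s$, this gives
$$
|\phi_\delta[t_1,\dots,t_k]|\le C\rho_k^{s-k+1}\le C, \tag{13}
$$
as required.

Let $k-1>s$. If the nodes have diameter at most $\rho_k/2$, then $\max(|t|,\delta)\ge\rho_k/2$ on their convex hull. The divided difference is then at most $C\rho_k^{-A_k}\le C\prod_j\rho_j^{-a_j}$ in modulus.

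Otherwise its modulus is at most $4/\rho_k$ times the largest modulus of a divided difference on $k-1$ of the nodes. If $k-2\ge s$, then $a_k=1$ and the claim follows by induction. If $k-2<s$, then (13) gives the bound $C\rho_k^{s-k+1}=C\rho_k^{-a_k}$, and the other $a_j$ vanish. $\square$

*Proof of (i).* **Step 1: construct a nearby null law.** Let $x_1\le\dots\le x_n$ be the sorted distances $|z_l-c|$. For $\lambda\ge1$, let $\delta(z)$ be the least $\delta\in[I^{-1/s},1]$ such that
$$
\prod_{j=1}^k\max(x_j,\delta)^{a_j}\ge\lambda^{-(k-1)}\qquad(k=2,\dots,n). \tag{14}
$$
These inequalities hold at $\delta=1$, and they are automatic for $k\le s+1$.

Put $\tilde g_z=g_0+\beta\phi_{\delta(z)}(\cdot-c)$. Lemma 5 and (14) give $\Delta(\tilde g_z;z)\le C_1\lambda$. Take $\lambda=\gamma_I/(9n^{3/2}C_1)$, which exceeds one for large $I$. By Theorem 1, the assignment law with $\tilde g_z$ in place of $g$ lies in $K_{\gamma_I}(z)$ for every outcome vector.

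We have $|g-\tilde g_z|\le|\beta|\{2\delta(z)\}^s$. By Hoeffding's lemma, the Kullback–Leibler divergence between the two assignment laws is at most $C\delta(z)^{2s}$. Apply Pinsker's inequality given the doses and outcomes, and then Jensen's inequality. The power of any level-$\alpha$ analysis is at most
$$
\alpha+C\{I\,E\delta(z)^{2s}\}^{1/2}. \tag{15}
$$

**Step 2: bound the expectation.** If $\delta(z)>t\ge I^{-1/s}$, then (14) fails at $t$ for some $k>s+1$. The vector $(x_1,\dots,x_k)$ has a bounded density. Integrate the tail probability, and for each $k$ rescale $t$ and the $x_j$ by $\lambda^{-(k-1)/A_k}$. This gives
$$
E\delta(z)^{2s}\le I^{-2}+C\sum_{s+1<k\le n}\lambda^{-(k-1)(k+2s)/A_k}\,\mathcal J_k, \tag{16}
$$
where
$$
\mathcal J_k=\int_0^\infty\int_{0\le x_1\le\dots\le x_k}t^{2s-1}\,1\Big\{\prod_j\max(x_j,t)^{a_j}<1\Big\}\,dx\,dt.
$$

We claim that $\mathcal J_k<\infty$. Split the domain according to the integers $y_0=\lfloor\log t\rfloor$ and $y_j=\lfloor\log\max(x_j,t)\rfloor$. Put $d_j=y_{j+1}-y_j\ge0$ for $0\le j<k$, and put $B_j=j+2s$. Each piece contributes at most
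$$
C\exp\Big(2sy_0+\sum_{j=1}^ky_j\Big)=C\exp\Big(B_ky_k-\sum_{j<k}B_jd_j\Big).
$$
The indicator requires $\sum_ja_jy_j<0$, that is, $A_ky_k<\sum_{j<k}A_jd_j$. Summing over $y_k$ leaves at most
$$
C\exp\Big\{-\sum_{j<k}\big(B_j-A_jB_k/A_k\big)d_j\Big\}.
$$
Since $A_j/B_j<A_k/B_k$ for $j<k$, every coefficient is positive, and the sum over the $d_j$ converges. This proves the claim.

By (8) and (16), $E\delta(z)^{2s}\le I^{-2}+C\gamma_I^{-1/\kappa}$. If $\gamma_I/I^\kappa\to\infty$, the bound (15) tends to $\alpha$. $\square$
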